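\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bW{\mathbf{W}}
\def\tbW{\widetilde{\mathbf{W}}}
\def\bK{\mathbf{K}}
\def\one{\mathbf{1}}
\def\cV{\mathcal{V}}
\def\tc{\tilde c}
\def\tg{\tilde g}
\def\by{\bar y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Bigram Collapse vs In-Context Recall:\\ A Sharp Threshold Set by the Feed-forward Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trained transformers, feed-forward layers tend to hold bigram statistics while attention retrieves information from the context, and deleting a feed-forward layer can improve this retrieval. We prove that the deleted layer can be the reason retrieval was learned at all. We train all weight matrices of a one-layer softmax transformer jointly, by gradient flow from zero, on a noisy in-context recall task with vocabulary size $N$ and context length $T$. The outcome is decided by the relative learning rate $\eta$ of the feed-forward layer, with a sharp threshold at $\eta T=\sqrt{2N/\pi}\,\log N$. Below the threshold, training converges to the bigram model and recall stays at chance level forever. This regime contains the attention-only model, although that model can approximate the optimal predictor arbitrarily well. Above the threshold, training converges to the optimal predictor, and deleting the feed-forward layer leaves an attention layer whose recall error tends to zero. The feed-forward layer only has to be trained during a short initial period, and training it only later does not help.
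\end{abstract}

\section{Introduction}

A language model predicts the next token from two sources: statistics of its training data, and the context at hand. In transformers these are associated with different components. Feed-forward layers act as memories of the training distribution~\citep{geva}, and attention heads copy from the context~\citep{olsson,bietti}. \citet{chen} studied this division on a recall task whose labels are sometimes replaced by a generic token. They observed that the feed-forward layer learns the generic token first, that attention learns recall afterwards, and that deleting the feed-forward layer gives almost clean recall, in line with the truncation experiments of~\citet{sharma}. Their theory shows that the feed-forward layer has an advantage on the first gradient step.

This leaves open whether the division of labor matters for learning. The feed-forward layer might merely be the first to store something that attention would otherwise have stored at no cost. The ablation results seem to support this view, since recall is better without the layer.

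We show that the division of labor can decide whether recall is learned. If the feed-forward layer does not absorb the bigram quickly enough, attention learns the bigram itself by looking at the current token, and it never recovers. For the one-layer architecture of~\citet{chen}, on a version of their task in which every token can be a trigger, we follow the joint training of all matrices from initialization to infinite time:
\begin{itemize}[leftmargin=0.5cm,itemsep=0cm]
\item If the feed-forward layer is absent, or its learning rate is below an explicit threshold, the model converges to the bigram predictor. It never recalls better than chance (Theorem~\ref{thm:collapse}).
\item Above the same threshold, the model converges to the Bayes predictor. Its attention layer alone then solves the noiseless task (Theorem~\ref{thm:recall}).
\item Training the feed-forward layer for a short initial period is enough, whereas training it forever from a later start is not (Theorem~\ref{thm:period}).
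\end{itemize}
To our knowledge, this is the first proof that a feed-forward layer can be necessary for \emph{learning} an in-context mechanism that attention can \emph{represent} by itself.

\paragraph{Related work.}
The closest works are~\citet{chen} and~\citet{nguyen}. The former also discuss models without feed-forward layers, assuming that attention has already found the target. The latter prove convergence to the Bayes risk of noisy recall when the matrices are restricted to a prescribed family with a few scalar parameters. \citet{zhang} and \citet{sun} show that feed-forward layers increase the expressive power of linear attention for in-context regression. In our setting both architectures have the same optimal loss.

Competition between simple and in-context solutions has been studied by~\citet{edelman}, who find that the simple solution can delay the other, and by~\citet{musat}, who show that a memorizing circuit suppresses the gradient of the in-context circuit. \citet{makkuva} show that the initialization decides between local and global minima on binary Markov chains.

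We use three known ideas. The first is reduction of the dynamics by symmetry~\citep{wang,musat}; the latter work also models stored associations by a matching of the vocabulary. The second is the positive feedback between values and attention scores, which causes abrupt learning~\citep{zucchet} and drives attention to a single position~\citep{varre}. The third is an approximately quadratic relation between attention scores and downstream weights~\citep{tian}.

\section{Preliminaries}

\subsection{Reasoning from Context}

We adopt the distinction of~\citet{chen}. A \textbf{distributional association} is a prediction that depends only on the last token. \textbf{In-context recall} maps a sequence \verb|[.. a b .. a]| to \verb|b|, where \verb|b| changes from one sequence to the next. The \emph{bigram predictor} is the best predictor that sees only the last token, and the \emph{Bayes predictor} is the best one that sees the whole sequence. To \emph{delete} the feed-forward layer is to set its weights to zero after training.

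\subsection{Notation}

Asymptotic notation refers to $N\to\infty$. Implied constants depend only on the numbers $\alpha,\gamma,\varepsilon$ of Assumption~\ref{as:main}. In particular, all estimates are uniform in training time. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. The $j$-th basis vector of $\R^N$ is $\one_j$.

\section{One-layer Transformer on Noisy In-context Recall}

\textbf{Data and task.} Let $N$ be even, and split the vocabulary $[N]$ into two-element sets $\{j,\tau(j)\}$. We call $\tau(j)$ the \emph{generic token} of $j$. Each position of the context carries a pair (previous token, current token), and $\bot$ is an extra separator symbol. A sample is generated as follows:
\begin{enumerate}[label=\roman*.,leftmargin=0.8cm,itemsep=0cm]
\item Draw a trigger $q$ uniformly from $[N]$, and let $\cV_q=[N]\setminus\{q,\tau(q)\}$.
\item Draw a target $\by$ and $T-2$ distractor pairs $(k_i,v_i)$, with all these tokens independent and uniform on $\cV_q$.
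\item List the distractors and the pair $(q,\by)$ in random order, followed by the pair $(\bot,q)$.
\item Set the label to $\tau(q)$ with probability $\alpha$, and to $\by$ otherwise.
\end{enumerate}
The Bayes predictor is $p^*=\alpha\one_{\tau(q)}+(1-\alpha)\one_{\by}$. The bigram predictor spreads the mass $1-\alpha$ uniformly over $\cV_q$. Their cross-entropy losses are
\[
L_*=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad L_{\rm bi}=L_*+(1-\alpha)\log(N-2).
\]

\textbf{One-layer transformer.} We use the simplified architecture of~\citet{chen}. A pair $(k,v)$ is embedded as $\bW_E(v)+\tbW_E(k)$, where all vectors $\bW_E(j),\tbW_E(j),\tbW_E(\bot)$ are fixed and orthonormal. The rows $\bW_U(j)$ of $\bW_U\in\R^{N\times d}$ are also fixed and orthonormal. Given inputs $x_1,\dots,x_T$, the prediction is $p=\operatorname{softmax}(\xi)$, with
\begin{equation}\label{eq:model}
\xi=\bW_U\bW_V\sum_{i\le T}\big[\operatorname{softmax}(x_T^\top\bW_{QK}x_{1:T})\big]_i\,x_i+\bW_U\bW_Fx_T .
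\end{equation}
The feed-forward layer is not needed to represent the solution. Indeed, take $\bW_F=0$, $\bW_{QK}=\lambda\sum_j\bW_E(j)\tbW_E(j)^\top$ and
\[
\bW_V=\sum_j\Big[\lambda\,\bW_U(j)\bW_E(j)^\top+\big(\lambda+\log\tfrac{\alpha}{1-\alpha}\big)\bW_U(\tau(j))\tbW_E(j)^\top\Big].
\]
All but $Te^{-\lambda}$ of the attention is on $(q,\by)$, so the loss tends to $L_*$ as $\lambda\to\infty$.

\textbf{Training.} Let $L$ be the population cross-entropy loss. The three matrices start at zero and follow
\begin{equation}\label{eq:flow}
\dot\bW_{QK}=-N\nabla_{\bW_{QK}}L,\qquad \dot\bW_V=-N\nabla_{\bW_V}L,\qquad \dot\bW_F=-\eta N\nabla_{\bW_F}L .
\end{equation}
The common factor $N$ only fixes the unit of time. Ordinary gradient flow is $\eta=1$, and the attention-only model is $\eta=0$. We write $L(t)$ for the loss at time $t$.

\begin{assumption}\label{as:main}
The numbers $\alpha,\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$ are fixed, $N$ is sufficiently large in terms of them, $N^\gamma\le T\le N^{1-\gamma}$, and $0\le\eta\le1$.
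\end{assumption}

The outcome of training is governed by
\[
\kappa\triangleq\frac{\eta\,T}{\sqrt{2N/\pi}\,\log N}.
\]

\subsection{Slow feed-forward layers: attention collapses to the bigram}

\begin{theorem}[Recall is never learned]\label{thm:collapse}
Suppose Assumption~\ref{as:main} holds and $\kappa\le1-\varepsilon$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item At every time $t\ge0$ and on every sequence, $p_{\by}\le(1+o(1))/N$. This remains true if the feed-forward layer is deleted.
\item From time $O(T/\sqrt N+\log N)$ on, the last position puts attention $1-O(1/(N\log^2N))$ on itself. This weight tends to $1$ as $t\to\infty$.
\item As $t\to\infty$, the model converges to the bigram predictor and $L(t)$ decreases to $L_{\rm bi}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. We note two consequences:
\begin{enumerate}[label=\roman*.,leftmargin=0.8cm,itemsep=0cm]
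\item The attention-only model stays at least $(1-\alpha)\log(N-2)$ above its own optimal loss. This holds for every fixed $\alpha>0$, however small.
\item The statement concerns the whole curve traced by the weights. A learning-rate schedule or gradient normalization that rescales all updates by a common factor follows the same curve, and fails too.
\end{enumerate}

The mechanism is as follows. Attention learns the bigram by attending to the current token $q$. Since $q$ is never the label, the value matrix then learns to \emph{lower} the logit of the token it reads. From that point on, attending to the target would lower the logit of the correct answer, so the gradient moves attention further away from it.

\subsection{Fast feed-forward layers: attention learns recall}

\begin{theorem}[Recall is learned and survives deletion]\label{thm:recall}
Suppose Assumption~\ref{as:main} holds and $\kappa\ge1+\varepsilon$. There is a time
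\[
t_*=\big(\sqrt{\pi/2}+o(1)\big)\frac{T}{1-\alpha}
\]
such that $p_{\by}\le N^{-1+o(1)}$ up to time $t_*-O(\log N)$, and for all $t\ge t_*$, with $u=1+t-t_*$:
\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item $L(t)-L_*=O(1/u)$.
\item The attention on the pair $(q,\by)$ is $1-O(1/\log^2(Nu))$.
\item If the feed-forward layer is deleted, then on every sequence the model outputs $\by$ with probability $1-O(u^{-1}+N^{-1/2}u^{-\eta/4})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:recall}. Together with Theorem~\ref{thm:collapse}, it gives the following:
\begin{enumerate}[label=\roman*.,leftmargin=0.8cm,itemsep=0cm]
\item Adding a feed-forward layer, training, and deleting it yields an attention-only model with vanishing recall error. Training the attention-only model directly on the same data yields chance-level recall.
\item Under ordinary gradient flow there is a critical context length $\sqrt{2N/\pi}\log N$, and it is the \emph{longer} contexts that succeed. Distractors help because they slow the collapse of attention.
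\item An advantage at the first step does not settle the outcome. For $\eta=1$, the feed-forward layer initially raises the generic logit about $T^2$ times faster than attention does, on both sides of the threshold.
\end{enumerate}

\textbf{Origin of the threshold.} The following heuristic is made rigorous in the proofs. Let $g$ be the value weight from a token to its generic token, and let $s$ be the score of the last position for itself. Early in training,
\[
\dot g\approx\alpha e^s/T,\qquad \dot s\approx N\alpha\,g\,e^s/T .
\]
The factor $N$ appears because every sample trains the score of the separator, while each value weight is trained by one trigger. Hence $s\approx Ng^2/2$, and the solution blows up at time
\[
\frac T\alpha\int_0^\infty e^{-Ng^2/2}\,dg=\frac T\alpha\sqrt{\frac{\pi}{2N}} .
\]
The feed-forward layer needs time $\log N/(\eta\alpha)$ to fit the bigram, which removes the signal driving this growth. The number $\kappa$ is the ratio of these two times.

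\subsection{Feed-forward layers matter during an early critical period}

We now let $\eta$ change once during training.

\begin{theorem}[Critical period]\label{thm:period}
Suppose Assumption~\ref{as:main} holds and $T\ge(1+\varepsilon)\sqrt{2N/\pi}\log N$. There is a constant $K$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item If $\eta=1$ until time $K\log N$ and $\eta=0$ afterwards, the conclusions of Theorem~\ref{thm:recall} hold, with $\eta=0$ in the bound of part (c).
\item If $\eta=0$ until any time $t_{\rm on}\ge KT/\sqrt N$ and $\eta=1$ afterwards, the conclusions of Theorem~\ref{thm:collapse} hold.
\end{enumerate}
\end{theorem}

Both $\log N$ and $T/\sqrt N$ are a vanishing fraction of $t_*$. Whether recall will appear is therefore decided long before it does appear.

\section{Discussion and Limitations}

In the setting we studied, the feed-forward layer keeps attention available for the context by absorbing the bigram first. It follows that ablations of a trained model can misjudge what a layer contributed: here, deleting the layer improves a skill that would not have been learned without it.

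Our analysis covers one head, orthonormal embeddings, a linear feed-forward layer, a symmetric bigram table, and population gradient flow from zero. The task differs from that of~\citet{chen} in having many triggers, independent pairs, a separator, and no occurrence of $\tau(q)$ in the context. These choices matter. The separator produces the factor $\sqrt N$ in the threshold. The permanence of the collapse uses that a token never follows itself and that distractors say nothing about the target. We do not treat the window $\kappa=1+o(1)$, random initialization, or coordinatewise adaptive optimizers, and we make no empirical claim about large models. It would be interesting to know when a second head can take over the role of the feed-forward layer.

\appendix

\section{Reduced Training Dynamics}

Throughout the proofs,
\[
\beta=1-\alpha,\quad n=N-2,\quad m=T-2,\quad \ell=\log n,\quad a_*=\log(\alpha/\beta),\quad H(s)=s+\frac{e^s-1}{m},
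\]
and $\sigma$ is the logistic function, so that $\sigma(a_*)=\alpha$. The flow exists for all time because $L$ is smooth and nonnegative.

Each phase below starts from a list of strict inequalities. We argue on the closed interval up to the first time one of them becomes an equality, and all estimates refer to that interval. Two scalar lemmas are deferred to Appendix~\ref{app:useful}.

\subsection{Eight scalar parameters}

The permutations of $[N]$ that commute with $\tau$ preserve the data distribution. They act orthogonally on the weights by permuting embeddings and unembeddings, and this action preserves $L$. Since the weights start at zero, they stay invariant.

This group is transitive on $[N]$, and the stabilizer of $q$ is transitive on $\cV_q$. Hence, up to multiples of the all-ones vector, which do not affect predictions,
\begin{gather*}
\bW_U\bW_V\bW_E(j)=c\one_j+g\one_{\tau(j)},\qquad
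\bW_U\bW_V\tbW_E(j)=\tc\one_j+\tg\one_{\tau(j)},\\
\bW_U\bW_F\bW_E(j)=c_F\one_j+g_F\one_{\tau(j)},
\end{gather*}
and $\tbW_E(\bot)$ contributes nothing to the logits. Likewise, all distractors have the same attention score. The scores of the last position and of the pair $(q,\by)$ exceed it by deterministic numbers $s$ and $b$. Define
\[
(A,B,D)=\frac{(e^s,e^b,1)}{e^s+e^b+m},\qquad C=mD,\qquad \delta=1-A,\qquad M=|c|+|g|+|\tc|+|\tg| .
\]
Thus $A$, $B$ and $C$ are the attention on the last position, on the target pair, and on all distractors together. We also write $E=A/C=e^s/m$ and $w=B/C=e^b/m$. The logits are
\begin{equation}\label{eq:logits}
\begin{gathered}
X\triangleq\xi_q=Ac+B\tc+c_F,\qquad Y\triangleq\xi_{\tau(q)}=Ag+B\tg+g_F,\\
\xi|_{\cV_q}=B(c\one_{\by}+g\one_{\tau(\by)})+C\zeta,\qquad
\zeta=\frac1m\sum_{i\le m}\big(c\one_{v_i}+g\one_{\tau(v_i)}+\tc\one_{k_i}+\tg\one_{\tau(k_i)}\big).
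\end{gathered}
\end{equation}
Let $r=p^*-p$ be the residual, and put
\[
R=\E r_{\tau(q)},\quad S=\E r_{\by},\quad P=\E p_q,\quad P'=\E p_{\tau(\by)},\quad
(\rho_1,\dots,\rho_4)=\E(r_{v_1},r_{\tau(v_1)},r_{k_1},r_{\tau(k_1)}).
\]
The expected inner products of $r$ with the values at the three kinds of position are
\[
U_A=gR-cP,\qquad U_B=cS-gP'+\tg R-\tc P,\qquad U_C=\E\langle r,\zeta\rangle=c\rho_1+g\rho_2+\tc\rho_3+\tg\rho_4 .
\]
Finally, set
\begin{equation}\label{eq:G}
\begin{aligned}
G_s&=A[(1-A)U_A-BU_B-CU_C]=AC[(1+w)U_A-wU_B-U_C],\\
G_b&=B[(1-B)U_B-AU_A-CU_C]=BC[(1+E)U_B-EU_A-U_C].
\end{aligned}
\end{equation}

\begin{lemma}[Exact equations]
With $\bK=\left(\begin{smallmatrix}1+1/n&1/n\\1/n&1+1/n\end{smallmatrix}\right)$, the flow~\eqref{eq:flow} satisfies
\begin{gather}
\binom{\dot c}{\dot g}=\bK\binom{-AP+BS+C\rho_1}{AR-BP'+C\rho_2},\quad
\binom{\dot\tc}{\dot\tg}=\bK\binom{-BP+C\rho_3}{BR+C\rho_4},\quad
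\binom{\dot c_F}{\dot g_F}=\eta\bK\binom{-P}{R},\label{eq:values}\\
\dot s=\big(N+3+\tfrac2n\big)G_s+\tfrac1nG_b,\qquad \dot b=\big(1+\tfrac1n\big)G_b+\tfrac1nG_s .\label{eq:scores}
\end{gather}
\end{lemma}

\begin{proof}
Let $a_i$ be the attention weights. The time derivative of $\bW_U\bW_V$ is $N\,\E[r\sum_ia_ix_i^\top]$. Consider its $N\times N$ block acting on the vectors $\bW_E(j)$. The diagonal entries are equal, and summing them shows that each is $G_1=-AP+BS+C\rho_1$. In the same way each entry $(\tau(j),j)$ is $G_2=AR-BP'+C\rho_2$. Columns sum to zero because $r$ does, so all other entries equal $-(G_1+G_2)/n$. Subtracting this common entry gives $(\dot c,\dot g)$. The other two pairs are obtained in the same way.

For the scores, $\dot\bW_{QK}=N\,\E[x_T\sum_i\psi_ix_i^\top]$, where
\[
\psi_i=a_i\Big\langle r,\bW_U\bW_V\Big(x_i-\sum_ja_jx_j\Big)\Big\rangle .
\]
The $\psi_i$ sum to zero, and their means at the last position and at the target pair are $G_s$ and $G_b$. Let $e_q$ and $\tilde e_q$ be the averages of $\bW_E$ and $\tbW_E$ over $\cV_q$. Put $d_q=x_T-e_q-\tilde e_q$ and $\tilde d_q=\tbW_E(q)-\tilde e_q$. Invariance under the stabilizer of $q$ gives $\E[\sum_i\psi_ix_i\mid q]=G_sd_q+G_b\tilde d_q$. Therefore
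\[
\dot\bW_{QK}=N(G_s\Phi+G_b\Psi),\qquad \Phi=\E[x_Td_q^\top],\quad \Psi=\E[x_T\tilde d_q^\top],
\]
while $s=\langle\bW_{QK},\Phi\rangle$ and $b=\langle\bW_{QK},\Psi\rangle$.

The vectors $x_T$ for triggers $q,q'$ have inner product $2$ if $q=q'$ and $1$ otherwise. Moreover,
\[
\|\E d_q\|^2=1+\tfrac1N,\quad \E\tilde d_q=0,\quad \|d_q\|^2=2+\tfrac2n,\quad \|\tilde d_q\|^2=1+\tfrac1n,\quad \langle d_q,\tilde d_q\rangle=\tfrac1n .
\]
So $N\|\Phi\|^2=N+3+2/n$, $N\langle\Phi,\Psi\rangle=1/n$ and $N\|\Psi\|^2=1+1/n$.
\end{proof}

With $\nu\triangleq P+P'+C\sum_i|\rho_i|+(|R|+|S|)/N$, these formulas give
\begin{equation}\label{eq:approx}
\begin{gathered}
\dot c=BS+O(\nu),\quad \dot g=AR+O(\nu),\quad \dot\tg=BR+O(\nu),\quad \dot\tc,\dot c_F=O(\nu),\\
\dot g_F=\eta(R+O(\nu)),\quad U_A=gR+O(M\nu),\quad U_B=cS+\tg R+O(M\nu).
\end{gathered}
\end{equation}

\subsection{Estimates of the residuals}

\begin{lemma}\label{lem:res}
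\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item On every sequence, $p_j\le e^{2\delta M}/n$ for $j\in\cV_q$, whatever $X$ and $Y$ are. If $X\le1$, then $\nu$, $\rho_i$ and $S-\beta$ are $O(e^{2\delta M}/N)$.
\item If $\delta M=o(\ell)$, then $R=\alpha-\sigma(Y-\ell)+O(P+(e^{\delta M}-1)/N)$.
\item If $DM\le1$, then $\rho_i=(P-R)/n+O(DM/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:logits}, the vector $\xi|_{\cV_q}$ has $\ell^1$-norm at most $\delta M$. Together with $\E p^*_{v_1}=\beta/n$ and its three analogues, this gives (a). It also gives $W\triangleq\sum_{j\in\cV_q}e^{\xi_j}=n+O(e^{\delta M}-1)$. Since $p_{\tau(q)}=(1-p_q)\,\sigma(Y-\log W)$, part (b) follows.

For (c), let $p^\circ$ be the prediction obtained by removing the term of the first distractor from the logits. Given $q$, it is independent of $(k_1,v_1)$, and $p_j=(1+O(DM))p_j^\circ$ for all $j$. Hence $\E p_{v_1}=\E p(\cV_q)/n+O(DM/N)$, where $\E p(\cV_q)=\beta+R-P$. The other three cases are identical.
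\end{proof}

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

\subsection{Phase 1: the bigram captures attention}

Let $t_0$ be the first time one of the following fails:
\[
Y<(1-\varepsilon/2)\ell,\qquad s>-1,\qquad |b|<1,\qquad X<1,\qquad \delta M<1,\qquad M<4\ell .
\]
By Lemma~\ref{lem:res}, $R=\alpha+o(1)$ and $\nu,\rho_i=O(1/N)$. Also $A\gtrsim1/m$, $B\lesssim A$ and $w\lesssim1/m$. Since $m\le N^{1-\gamma}$, we have $\nu=o(A)$. So~\eqref{eq:approx} gives $\dot g=(\alpha+o(1))A$. The other value weights have derivative $O(A)$, whence $M=O(g)$. By~\eqref{eq:G} and~\eqref{eq:scores},
\[
\frac{d}{dt}H(s)=\frac{(1-B)\dot s}{C}=(1+o(1))NA\,[gR+O(M/m)]=(1+o(1))Ng\dot g .
\]
Thus $H(s)=(1+o(1))Ng^2/2$, and $s\ge0$. Lemma~\ref{lem:gauss} with $\lambda=\sqrt Ng$ yields $\int e^{-s}dg\le(1+o(1))\sqrt{\pi/(2N)}$. As $1/A=1+(m+e^b)e^{-s}$ and $B/A=e^{b-s}$, we obtain
\begin{equation}\label{eq:time1}
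\alpha t\le(1+o(1))\Big(g+m\sqrt{\pi/(2N)}\Big),\qquad \int_0^tB=O(N^{-1/2}).
\end{equation}
In particular $t_0=O(\ell+m/\sqrt N)$.

We check that only the condition on $Y$ can fail. By~\eqref{eq:approx} and~\eqref{eq:time1}, the weights $c,\tc,\tg,c_F$ are $O(N^{-1/2})$, so $X=o(1)$. Next, $|\dot b|\lesssim(B+1/N)M$ gives $b=o(1)$. If $g\le N^{-1/4}$, then $\delta M=o(1)$. Otherwise Lemma~\ref{lem:gauss} gives $E\asymp Ng^2$, and $\delta\le2/E$ again gives $\delta M=o(1)$. Finally, $g_F\ge0$, so $g\le Y+o(1)$ and $M\le\ell$.

Hence $Y(t_0)=(1-\varepsilon/2)\ell$. By~\eqref{eq:time1} and the definition of $\kappa$,
\[
g_F(t_0)=(1+o(1))\eta\alpha t_0\le(1+o(1))\big(g+(1-\varepsilon)\ell\big).
\]
Since $Y=g+g_F+o(1)$, this forces $g\ge\varepsilon\ell/5$. At time $t_0$ we therefore have
\begin{equation}\label{eq:state0}
\varepsilon\ell/5\le g\le\ell,\quad 0\le g_F\le\ell,\quad E\asymp N\ell^2,\quad b=o(1),\quad c,\tc,\tg,c_F=O(N^{-1/2}).
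\end{equation}

For the next two phases, put $\chi=g+g_F-\ell$. When $\delta M\le1$, $M\gtrsim1$ and $A\ge1/2$, Lemma~\ref{lem:res}(b) and~\eqref{eq:values} give
\begin{equation}\label{eq:chi}
\begin{aligned}
R&=\alpha-\sigma(\chi)+O(P+\delta M),\\
\dot\chi&=(1+\tfrac1n)(A+\eta)\big[\alpha-\sigma(\chi)+O(P+\delta M)\big].
\end{aligned}
\end{equation}

\subsection{Phase 2: the copying weight becomes negative}

Let $t_1=t_0+N$. We show that the following hold on $[t_0,t_1]$:
\[
E>E(t_0)/2,\qquad |b|<1,\qquad X<1,\qquad g>1,\qquad M<4\ell .
\]
They imply $\delta M=o(1/N)$, $B\lesssim1/(mN\ell^2)$ and $\nu,\rho_i=O(1/N)$. So $c$ and $c_F$ remain $O(1)$. By~\eqref{eq:values}, $\dot\tc,\dot\tg=O(B+\delta/N)$, and by~\eqref{eq:scores}, $|\dot b|\lesssim BM+\delta M/N$. Hence $\tc,\tg,b$ remain $o(1)$.

Apply Lemma~\ref{lem:track} to~\eqref{eq:chi}, with a constant error bound of order $1/N$. We get $\chi\le a_*+O(1/N)$ and $R\ge-O(1/N)$ throughout. From time $t_0+O(\ell)$ on, we also get $|\chi-a_*|+|R|=O(1/N)$. In particular $\dot g,\dot g_F\ge-O(1/N)$, so
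\[
\varepsilon\ell/5-O(1)\le g\le\ell+O(1).
\]
This preserves the conditions on $g$ and $M$.

Since $X=O(1)$ and $Y\le\ell+O(1)$, we have $P\asymp1/N$. By~\eqref{eq:values},
\[
\dot c=-(1+o(1))P+O(|R|/N),\qquad \dot c_F\le|R|/n .
\]
As $\int_{t_0}^{t_1}|R|=O(\ell)$, there is a constant $\mu>0$ such that
\begin{equation}\label{eq:cneg}
c\le O(N^{-1/2})-2\mu(t-t_0)/N,\qquad c_F\le O(N^{-1/2}).
\end{equation}
Thus $X\le o(1)$.

It remains to control $E$. We have $\dot E=A\dot s/C$ and $w\asymp1/m$, so~\eqref{eq:G} gives
\[
\dot E/N=(1+o(1))gR-(\beta+o(1))wc+O(\ell/N)\ge-(\beta+o(1))wc-O(\ell/N).
\]
By~\eqref{eq:cneg}, the positive part of $c$ has integral $O(1)$. So $E\ge E(t_0)-O(N\ell)=(1-o(1))E(t_0)$, and all conditions persist until $t_1$. The negative part of $c$ has integral $\gtrsim N$, so $E(t_1)\gtrsim N^2/m$. At time $t_1$ we have
\begin{equation}\label{eq:state1}
c\le-\mu,\quad c,c_F=O(1),\quad \tc,\tg,b=o(1),\quad g=O(\ell),\quad e^{s-b}\gtrsim N^2,\quad \chi=a_*+O(1/N).
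\end{equation}

\subsection{Phase 3: the collapse is permanent}

In this phase let $u=1+(t-t_1)/N$ and $\bar e=\ell u^{-1/5}/N$. We show that for all $t\ge t_1$,
\begin{equation}\label{eq:boot3}
c<-\frac\mu2,\qquad M<\ell^2|c|,\qquad \frac{u^{-1/10}}{2m}<w<\frac2m,\qquad P+\delta M<\bar e .
\end{equation}

\textbf{Scores.} By~\eqref{eq:chi}, \eqref{eq:state1} and Lemma~\ref{lem:track}, $|\chi-a_*|+|R|=O(\bar e)$. Lemma~\ref{lem:res} then gives $\rho_i=O(\bar e)$, $P'=O(1/N)$ and $S=\beta+o(1)$. Since $\bar e\lesssim\ell N^{-\gamma}w$, we have $U_A,U_C=o(w|c|)$ and $U_B=(\beta+o(1))c$. Therefore
\begin{equation}\label{eq:sb3}
\dot s=(\beta+o(1))NB|c|,\qquad \dot b=-(\beta+o(1))B|c|,\qquad \frac d{dt}e^{s-b}=(\beta+o(1))N|c| .
\end{equation}
The last equation and~\eqref{eq:state1} give $e^{s-b}\gtrsim N^2u$. Consequently,
\begin{equation}\label{eq:B3}
B\lesssim\frac1{N^2u},\qquad \delta\asymp\frac Bw\lesssim N^{-1-\gamma}u^{-9/10},\qquad \int_{t_1}^tB\lesssim J\triangleq\frac{1+\log u}{N}.
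\end{equation}

\textbf{Values.} As $\delta\bar e\lesssim B$, equations~\eqref{eq:values} read
\begin{equation}\label{eq:val3}
\binom{\dot c}{\dot g}=\bK\binom{-P}{R}+O(B),\qquad
\binom{\dot c_F}{\dot g_F}=\eta\binom{\dot c}{\dot g}+O(B),\qquad \dot\tc,\dot\tg=O(B).
\end{equation}
Write $\Delta$ for the change since $t_1$, and let $I=\int_{t_1}^tP$. Since $\Delta\chi=O(1)$, the middle equation gives $\Delta g=O(1+J)$. Multiplying the first equation by $\bK^{-1}$ shows that $c-(c+g)/N$ has derivative $-P+O(B)$. Hence
\begin{equation}\label{eq:c3}
\Delta c=-(1+o(1))I+O(J),\qquad M\lesssim\ell+|c|+J .
\end{equation}
Using $X=c+c_F+O(\delta M)$ and $0\le\eta\le1$, we also get
\begin{equation}\label{eq:X3}
-(2+o(1))I-O(1+J)\le X\le-(1-o(1))I+O(1+J).
\end{equation}

Now $e^Y\asymp N$ and $P=o(1)$, so $P\asymp e^X/N$. Thus $dI/du\asymp e^X$, and~\eqref{eq:X3} gives
\[
u^{-o(1)}e^{-3I}\lesssim\frac{dI}{du}\lesssim u^{o(1)}e^{-I/2}.
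\]
Integrating,
\[
\tfrac14\log u-O(1)\le I\le3\log u+O(1).
\]

\textbf{Closing the argument.} We now have $J=o(1+I)$, so~\eqref{eq:c3} gives $c\le-\mu+o(1)$, $|c|\asymp1+\log u$ and $M\lesssim\ell|c|$. By~\eqref{eq:X3}, $P\lesssim u^{-1/5}/N=o(\bar e)$, and by~\eqref{eq:B3}, $\delta M=o(\bar e)$.

By~\eqref{eq:sb3}, $b$ decreases and $-\Delta b\lesssim\Delta(s-b)/N$. The last equation of~\eqref{eq:sb3}, together with $|c|\lesssim1+\log u$ and~\eqref{eq:state1}, gives $\Delta(s-b)\lesssim1+\log u$. Hence
\[
(1-o(1))u^{-o(1)}\le mw\le1+o(1).
\]
No inequality in~\eqref{eq:boot3} can become an equality, so they hold for all $t\ge t_1$.

\subsection{Completing the proof}

In all three phases $\delta M=o(1)$. Deleting the feed-forward layer changes only $X$ and $Y$, so Lemma~\ref{lem:res}(a) proves (a). Part (b) follows from the bound on $t_0$, from $E\gtrsim N\ell^2$ in Phase 2, and from~\eqref{eq:B3}. As $t\to\infty$ we have $\bar e\to0$. So $X\to-\infty$, $Y\to\ell+a_*$ and $\xi|_{\cV_q}\to0$, which means that $p$ converges to the bigram predictor. The loss is nonincreasing along the flow, which proves (c). \qed

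\section{Proof of Theorem~\ref{thm:recall}}\label{app:recall}

Since $\kappa\ge1+\varepsilon$ and $\eta\le1$, we have $m\gtrsim\ell\sqrt N$ and $\eta\ge N^{-1/2}$. Let $h=\ell^{2/3}$ and $\theta=N^{-\gamma/2}$. Define the constants $\lambda_\varepsilon$ and $\bar s$ by
\[
\int_0^{\lambda_\varepsilon}e^{-x^2/2}dx=\frac{\sqrt{\pi/2}}{1+\varepsilon},\qquad \bar s=\frac{\lambda_\varepsilon^2}2+1 .
\]
Let $t_3$ be the first time one of the following fails:
\begin{equation}\label{eq:boot4}
-1<c<h,\qquad b>-1,\qquad s<\bar s,\qquad |g|+|\tg|+|\tc|+|c_F|<N^{-\gamma/4}.
\end{equation}
Phases 1 and 2 below take place on $[0,t_3]$. There $A\lesssim1/m\lesssim B$, $E\lesssim1/m$ and $X=o(1)$. Lemma~\ref{lem:res}(a) gives $S=\beta+o(1)$ and $\nu,|\rho_i|\le N^{-1+o(1)}=o(\theta/m)$. So~\eqref{eq:approx} yields
\[
\dot c=(\beta+o(1))B,\qquad M=O(c),\qquad \tc,c_F=O(\theta h).
\]
In particular $t_3$ is finite. Since $\frac d{dt}H(b)=(1-A)\dot b/C$, equations~\eqref{eq:G} and~\eqref{eq:scores} give
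\begin{equation}\label{eq:Hb}
\frac{dH(b)}{dc}=\big(1+o(1)+O(|R|)\big)\,c .
\end{equation}

Let $z(t)=\theta+\max_{[0,t]}(|g|+|\tg|)$ and $\bar B(t)=\max_{[0,t]}B$. Then $Y=g_F+O(zB)$. By Lemma~\ref{lem:res}(b), both $R$ and $\dot g_F/\eta$ equal $\alpha-\sigma(g_F-\ell)+O(z\bar B)$. Lemma~\ref{lem:track} shows that $0\le g_F\le\ell+O(1)$, and that
\begin{equation}\label{eq:fit}
|g_F-\ell-a_*|+|R|=O(z\bar B)\qquad\text{for }t\ge t_2\triangleq K_\alpha\ell/\eta .
\end{equation}
Note that $t_2=O(m/\sqrt N)$.

\subsection{Phase 1: the feed-forward layer absorbs the bigram}

Let $t\le t_2$. By~\eqref{eq:Hb}, $|b|\le|H(b)|=O(c^2)$. As long as $c\le1$, this gives $B=O(1/m)$ and so $c=O(t/m)$. Hence $M=O(N^{-1/2})$ and $b=O(1/N)$ throughout the phase.

Put $\lambda=\sqrt Ng=O(1)$ and $\phi(t)=(\sqrt N/m)\int_0^tR$. Since $A=(1+O(1/m))e^s/m$ and $G_s=A[gR+O(M/m)]$,
\[
\dot\lambda=e^s\dot\phi+o(\sqrt N/m),\qquad \dot s=\lambda e^s\dot\phi+o(\sqrt N/m).
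\]
The errors integrate to $o(1)$ over $[0,t_2]$. So $s=\lambda^2/2+o(1)$. Since $|\dot\phi|\le\sqrt N/m$, it follows that $e^{-\lambda^2/2}\dot\lambda=\dot\phi+o(\sqrt N/m)$. Therefore
\[
\int_0^\lambda e^{-x^2/2}dx=\phi+o(1)=\frac{\sqrt N\,g_F}{\eta m}+o(1)\in\Big[-o(1),\ \frac{\sqrt{\pi/2}}{1+\varepsilon}+o(1)\Big].
\]
We conclude that $|\lambda|\le\lambda_\varepsilon+o(1)$ and $s\le\bar s-1+o(1)$. No condition in~\eqref{eq:boot4} fails, so $t_3>t_2$.

\subsection{Phase 2: attention finds the target}

Let $t_2\le t\le t_3$. By~\eqref{eq:fit}, $R=o(1)$. By~\eqref{eq:Hb}, $b$ increases and
\begin{equation}\label{eq:Hb2}
H(b)=(1+o(1))c^2/2+O(1/N).
\end{equation}
Since $B\asymp e^b/(e^b+m)$, we get $\bar B\lesssim B$, and thus $R=O(zB)$. Then $\dot z\lesssim B|R|+\nu\lesssim z\dot c$. As $z(t_2)=O(\theta)$, Gr\"onwall's inequality gives $z\lesssim\theta e^{O(h)}=o(N^{-\gamma/4})$.

Next, $U_A,U_C=o(Bc)$ and $U_B=(\beta+o(1))c$, so $G_s<0$. Hence $\dot s\le G_b/n\lesssim c\dot c/N$, and $s$ rises by at most $o(1)$.

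So the condition that fails at $t_3$ is $c<h$. Lemma~\ref{lem:gauss} applied to~\eqref{eq:Hb2} gives
\[
\beta t_3=(1+o(1))\int_0^h(1+me^{-b})\,dc=\big(\sqrt{\pi/2}+o(1)\big)m .
\]
Up to this time $p_{\by}\le N^{-1+o(1)}$, by Lemma~\ref{lem:res}(a). At time $t_3$ we have
\begin{equation}\label{eq:state3}
\begin{gathered}
c=h,\quad w=(1+o(1))h^2/2,\quad s<\bar s,\quad g_F=\ell+a_*+o(1),\\
g,\ \tg,\ \tc,\ c_F,\ R,\ S-\beta=o(1).
\end{gathered}
\end{equation}

\subsection{Phase 3: convergence to the Bayes predictor}

Let $p_0=\alpha\sigma(a_*-1)/2$, $K_0=4/(\beta p_0)$ and $\varepsilon_0=1/(5K_0)$, so that $\varepsilon_0\le\alpha/2$. Let $Q=C^2c^2/(mN)$. This quantity measures the variance that distractors add to the target logit. For a large constant $K_1$ chosen below, we show that for all $t\ge t_3$:
\begin{enumerate}[label=(C\arabic*),itemsep=0cm]
\item $-\varepsilon_0S<R<K_0S$;
\item $c>h/2$ and $M<3K_0c$;
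\item $w>c^2/8$ and $e^{b-s}>e^{-\bar s}mc^2/8$;
\item $Y>\ell+a_*-1$ and $\max(g,\tc+c_F)<\ell-\frac12\log h$;
\item $Q<K_1Ne^{-c}$.
\end{enumerate}
They hold at $t_3$ by~\eqref{eq:state3}.

\textbf{Predictions.} By (C3), $A\lesssim1/(mc^2)$ and $C\lesssim1/c^2$, so $(1-B)M=O(1/c)$. On every sequence, up to errors $o(1)$, the logits of $\by,\tau(\by),q,\tau(q)$ are $c$, $g$, $\tc+c_F$, $\tg+g_F$, and all others vanish.

Let $Z=e^c+e^Y+N$, $P_y=\beta-S$ and $P_\tau=\alpha-R$. By (C4), up to factors $1+o(1)$, both $p_{\by}$ and $P_y$ equal $e^c/Z$, both $p_{\tau(q)}$ and $P_\tau$ equal $e^Y/Z$, and $R+S$ equals $N/Z$. By (C1), $S>0$ and $S\asymp R+S$.

From $P_y<\beta$ we get $Z\le(e^Y+N)/(\alpha-o(1))$, so (C4) gives $P_\tau\ge p_0$. From (C1) we get $P_\tau\le1-\beta/2$, so $Z\asymp e^c+N$. Therefore
\begin{equation}\label{eq:S}
S\asymp\min(1,Ne^{-c}),\qquad P+P'\lesssim S/\sqrt h ,
\end{equation}
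with constants that do not depend on $K_1$. By (C5) and $Q\le1/N$, we have $Q\lesssim S$. Lemma~\ref{lem:res}(c) then gives
\begin{equation}\label{eq:rho}
C|\rho_i|\lesssim CS/N+Q/c\lesssim S/c .
\end{equation}

\textbf{Values and (C2).} We now have $\nu=o(S)$, so~\eqref{eq:approx} becomes
\begin{equation}\label{eq:val4}
\dot c=S+o(S),\qquad \dot\tg=R+o(S),\qquad \dot g_F=\eta R+o(S),\qquad \dot g,\dot\tc,\dot c_F=o(S).
\end{equation}
Thus $c$ increases, $g,\tc=o(c)$, and $-(\varepsilon_0+o(1))c\le\tg\le(K_0+o(1))c$. This preserves (C2). It also gives $\tg R\ge-(\frac15+o(1))cS$, so
\[
\tfrac34cS\le U_B\lesssim cS,\qquad U_A=o(cS),\qquad CU_C=o(cS).
\]

\textbf{Distractors.} Let $\bar\xi$ and $\bar p$ be the logits and prediction obtained by replacing $\zeta$ with $\E[\zeta\mid q]$. The entries of this mean vector on $\cV_q$ are equal and of size $O(M/N)$. Given $q$, the vector $\zeta$ is independent of $\by$, so $\E\langle p^*-\bar p,\xi-\bar\xi\rangle=0$. Since $\E r(\cV_q)=P-R$, we obtain
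\[
CU_C=-\Xi+O(CMS/N),\qquad \Xi\triangleq\E\langle p-\bar p,\xi-\bar\xi\rangle .
\]
In particular $\Xi=o(cS)$.

The inner product defining $\Xi$ is the variance of $\xi_j-\bar\xi_j$, with $j$ drawn from the softmax distribution, averaged along the segment from $\bar\xi$ to $\xi$. So $\Xi\ge0$. If $c\ge\ell$, both $\by$ and $\tau(q)$ have probability $\gtrsim1$ along this segment. Also $\xi_{\tau(q)}=\bar\xi_{\tau(q)}$, and by independence of the distractors, $\E(\xi_{\by}-\bar\xi_{\by})^2\asymp Q$. Hence
\begin{equation}\label{eq:Xi}
\Xi\gtrsim Q\qquad\text{when }c\ge\ell,
\end{equation}
again with a constant that does not depend on $K_1$.

\textbf{Scores and (C3).} The estimates above give
\[
G_s=-(1+o(1))AU_B,\qquad G_b=(1+o(1))[(1-B)U_B+\Xi],\qquad \dot b=(1+o(1))G_b .
\]
Since $\dot b-\dot s=G_b-(N+3+\frac1n)G_s$, we obtain
\[
\dot w=\frac BC\,\dot b\ge\frac{c\dot c}2,\qquad \frac d{dt}e^{b-s}=\frac BA(\dot b-\dot s)\ge\frac{Nc\dot c}2 .
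\]
With~\eqref{eq:state3}, this gives $w\ge c^2/4$ and $e^{b-s}\ge e^{-\bar s}mc^2/4$, which preserves (C3).

Moreover $\dot b=o(cS)$, and $NA^2\lesssim c^{-4}$ because $m\gtrsim\sqrt N$. Hence
\begin{equation}\label{eq:attdot}
|\dot A|+|\dot B|+|\dot C|\lesssim(1-B)\dot b+A|\dot s|=o(S/c).
\end{equation}
By~\eqref{eq:val4}, on every sequence $\dot\xi_{\by}=S+o(S)$ and $\dot Y=(1+\eta)R+o(S)$, and all other logits have derivative $o(S)$. Differentiating the softmax gives
\begin{align*}
\dot P_y&=P_y\big[(1-P_y)S-(1+\eta)P_\tau R+o(S)\big],\\
\dot P_\tau&=P_\tau\big[(1+\eta)(1-P_\tau)R-P_yS+o(S)\big].
\end{align*}

\textbf{The remaining conditions.} We check that the flow points strictly inward at each remaining boundary.
\begin{itemize}[leftmargin=0.5cm]
\item If $R=-\varepsilon_0S$, then $\alpha\le P_\tau\le1-\beta/2$, and
\[
\tfrac d{dt}(R+\varepsilon_0S)=-\dot P_\tau-\varepsilon_0\dot P_y\ge S\big[\alpha\beta\varepsilon_0/2+(\alpha-2\varepsilon_0)P_y-o(1)\big]>0 .
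\]
\item If $R=K_0S$, then $S\le1/K_0$ and $P_y\ge\beta/2$, so
\[
\tfrac d{dt}(K_0S-R)=\dot P_\tau-K_0\dot P_y\ge S\big[-1+K_0P_y(p_0K_0-1)-o(1)\big]>0 .
\]
\item If $Y=\ell+a_*-1$, then $R\ge\alpha-\sigma(a_*-1)-o(1)\gtrsim1$, so $\dot Y>0$.
\item If $g=\ell-\frac12\log h$, then $P'\gtrsim S/\sqrt h$. By~\eqref{eq:values} and~\eqref{eq:rho}, $\dot g\le-BP'+O(S/h)<0$. The same argument applies to $\tc+c_F$, with $P$ in place of $P'$.
\item If $Q=K_1Ne^{-c}$, then $c\ge\ell$ because $Q\le1/N$. We have $\dot C/C=-A\dot s-B\dot b$, so~\eqref{eq:val4} and~\eqref{eq:attdot} give
\[
\tfrac d{dt}\log(Qe^c)=2\dot C/C+(1+2/c)\dot c\le-\Xi+2S .
\]
By~\eqref{eq:S} and~\eqref{eq:Xi}, $\Xi\gtrsim K_1S$ with a constant independent of $K_1$. We fix $K_1\ge1$ so large that $\Xi>2S$ here.
\end{itemize}
So (C1)--(C5) hold for all $t\ge t_3$.

\subsection{Completing the proof}

We have $\dot c\asymp\min(1,Ne^{-c})$. Hence $c$ reaches $\ell$ at a time $t_*=t_3+O(\ell)$, which has the stated asymptotics. For $t\ge t_*$ and $u=1+t-t_*$,
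\[
e^c\asymp Nu,\qquad S+|R|+Q\lesssim1/u,\qquad P_y\asymp P_\tau\asymp1 .
\]
Part (b) follows from $1-B\lesssim c^{-2}$.

For (a), write
\[
L-L_*=\alpha\log\frac\alpha{P_\tau}+\beta\log\frac\beta{P_y}-\alpha\,\E\log\frac{p_{\tau(q)}}{P_\tau}-\beta\,\E\log\frac{p_{\by}}{P_y}.
\]
The first two terms are $O(1/u)$. The ratios in the last two terms are $1+o(1)$ and have mean one, so these terms are at most a constant times the variances of $p_{\tau(q)}$ and $p_{\by}$. All other tokens have total probability $O(S)$ under both $p$ and $\bar p$. So for $j\in\{\by,\tau(q)\}$ we have $|p_j-\bar p_j|\lesssim|\xi_{\by}-\bar\xi_{\by}|+S$, where $\bar p_j$ is deterministic. The variances are therefore $O(Q+S^2)=O(1/u)$.

For (c), after deletion the logits of $\by,\tau(\by),q,\tau(q)$ are $c,g,\tc,\tg$ up to $o(1)$, and all others are $o(1)$. By (C4), the probability of not outputting $\by$ is
\[
O\big(Ne^{-c}+e^{\tc-c}+e^{\tg-c}\big).
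\]
The first term is $O(1/u)$. The second is $O((Nu)^{-1/2})$, since $\tc=o(c)$.

For the third, \eqref{eq:values} and~\eqref{eq:rho} give $\dot g_F=\eta(\dot\tg+O(\dot c/c))$. So $g_F=\ell+\eta(\tg+O(\log c))+O(1)$. Also $\tg+g_F=c+O(1)$, because $P_y\asymp P_\tau$. Solving these two relations,
\[
c-\tg=\ell+\frac{\eta}{1+\eta}\big(c-\ell+O(\log c)\big)+O(1)\ge\ell-O(\log\ell)+\frac\eta4\log u .
\]
Thus $e^{\tg-c}\lesssim N^{-1/2}u^{-\eta/4}$, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:period}}

(a) Take $K\ge K_\alpha$. Then the feed-forward layer is frozen after the time $t_2$ of Appendix~\ref{app:recall}, so Phase 1 is unchanged. Phase 2 uses the feed-forward dynamics only through~\eqref{eq:fit} and the bound $\dot c_F=O(\nu)$. Estimate~\eqref{eq:fit} remains true after freezing, because $g_F$ is then constant and $z\bar B$ is nondecreasing. As $t_3\asymp m$, freezing occurs before $t_3$. The rest of the proof uses only~\eqref{eq:state3} and $m\gtrsim\sqrt N$, and it is valid for any constant $\eta\in[0,1]$, including $\eta=0$.

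(b) For $\eta=0$, Phase 1 of Appendix~\ref{app:collapse} ends at $t_0=O(\ell+m/\sqrt N)=O(T/\sqrt N)$. Take $K$ so large that $t_0\le t_{\rm on}$. Phase 2 uses only $0\le\eta\le1$ at each time. Phase 3 uses that $\eta$ is constant only to integrate~\eqref{eq:val3}. If $t_{\rm on}>t_1$, integrate separately before and after $t_{\rm on}$. On each of the two intervals,
\[
\Delta g=O(1+J),\qquad \Delta c=-(1+o(1))\Delta I+O(J),\qquad \Delta c_F=\eta\,\Delta c+O(J).
\]
Adding them gives~\eqref{eq:c3} and~\eqref{eq:X3}, and the rest of the proof is unchanged. \qed

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}\label{lem:track}
Let $\dot\chi=\omega(t)[\alpha-\sigma(\chi)+e(t)]$ on an interval starting at $t'$, where $\omega\ge\omega_0\ge N^{-1/2}$ and $|e|\le\bar e=o(1)$. Suppose $\bar e$ is continuous, $\bar e(t')\ge1/N$, and $\bar e(t)\exp(t/N)$ is nondecreasing. Then there are constants $K'_\alpha,K_\alpha\ge1$, depending only on $\alpha$, such that:
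\begin{enumerate}[label=(\alph*),itemsep=0cm]
\item Once $\chi$ is in the band $|\chi-a_*|\le K'_\alpha\bar e$, it stays there.
\item If $-2\ell\le\chi(t')\le a_*$, then $\chi$ increases until it enters the band, and it is in the band at all times $t\ge t'+K_\alpha\ell/\omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=|\chi-a_*|$. Choose $k\in(0,1]$ such that $|\alpha-\sigma(\chi)|\ge k\min(1,d)$, and set $K'_\alpha=2/k$. The sign of $\alpha-\sigma(\chi)$ is that of $a_*-\chi$. So whenever $d\ge K'_\alpha\bar e$,
\[
\dot d\le-\tfrac12k\omega_0\min(1,d).
\]
If also $d\le1$, then $\log(d/\bar e)$ decreases at rate at least $k\omega_0/2-1/N\ge k\omega_0/4$. This proves (a). In (b), $d$ drops to $1$ within time $O(\ell/\omega_0)$. At that moment $\bar e\ge1/(2N)$, so a further time $O(\ell/\omega_0)$ suffices to reach the band.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $s(\lambda)$ be continuous, with $H(s(\lambda))=(1+o(1))\lambda^2/2+o(1)$ uniformly on $[0,\lambda_1]$. Then, uniformly in $\lambda_1$,
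\[
\int_0^{\lambda_1}e^{-s(\lambda)}d\lambda=\int_0^{\lambda_1}e^{-\lambda^2/2}d\lambda+o(1).
\]
Moreover, $e^{s(\lambda)}/m=(1+o(1))\lambda^2/2$ whenever $\lambda\ge\ell^{2/3}$.
\end{lemma}

\begin{proof}
We have $|s|\le|H(s)|$. On any fixed bounded range of $\lambda$, the function $s$ is therefore bounded, and $s=\lambda^2/2+o(1)$ because $m\to\infty$. For $\lambda\ge1$ we have $s\ge0$ and $e^s\ge H(s)/2\ge\lambda^2/5$. So the tails of the integral are uniformly small, which proves the first claim.

If $\lambda\ge\ell^{2/3}$, then $0\le s\le\log m+\log(1+H(s))=o(H(s))$. This proves the second claim.
\end{proof}

\end{document}
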